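# Consistent Spectral Clustering Using a Fixed Number of Random Binning Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Random binning (RB) makes spectral clustering scalable by replacing the similarity graph with an average of $R$ random partitions. Its cost is linear in the number of points when $R$ is fixed, but its guarantees require $R\to\infty$. We determine what the method computes when $R$ stays fixed, the sample grows and the bandwidth $\sigma$ shrinks. Although the kernel is never approximated, the spectral embedding converges to that of a homogenized elliptic operator.

On a box, three grids give eigenvalues of the usual order $\sigma^2$, while two give order $\sigma^2/\log(1/\sigma)$ with an explicit constant. For standard RB in two or more dimensions, the limit is almost surely anisotropic and can select the wrong cut. Symmetry removes this error entirely. On any unknown closed $m$-dimensional manifold, in any ambient dimension, $2m+2$ random hyperplane partitions give the same limiting embedding as exact spectral clustering.

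## 1 Introduction

Spectral clustering (SC) partitions $N$ points using the first eigenvectors of a graph Laplacian [2]. Building the graph takes quadratic time and memory. Wu et al. [1] avoid this cost with random binning [3]. Their method, SC_RB, draws $R$ grids and declares the similarity of two points to be the fraction of grids in which they share a bin. Its feature matrix has $NR$ nonzeros, so its memory and its cost per iteration are linear in $N$ when $R$ is constant. We ask what it converges to in that regime.

One line of research treats RB as a kernel approximation. The analysis in [1] bounds an objective gap by a quantity of order $1/R$. Kapralov et al. [4] show that $O(\epsilon^{-2}(N/\lambda)\log N)$ grids approximate the kernel matrix with ridge $\lambda$ within a factor $1\pm\epsilon$, and that this is tight in the worst case. The informative Laplacian eigenvalues have order $\sigma^2$, so such bounds reach them only when $R$ is polynomial in $1/\sigma$. Random trees have also been used to build similarities [5, 6]. We know of no consistency theorem for SC with a bounded number of partitions.

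A second line identifies the limit of exact SC with a radial kernel as a weighted Laplacian, on domains [7] and on manifolds [8]. Armstrong and Venkatraman [9] use homogenization in place of averaging to reach much sparser graphs. In these works an edge is determined by the distance between its endpoints. A graph made from $R$ partitions behaves differently. It fluctuates at order one however dense the sample is, and it has a bottleneck wherever the walls of the partitions nearly coincide.

Our analysis borrows stochastic unfolding from Heida, Neukamm and Varga [10], and the use of moment conditions from the theory of degenerate conductances [11]. The bottlenecks are controlled by gluing bin averages with a partition of unity, a device related to that of Lee and Naor [12]. Our contributions are as follows.

1. We identify the limit of SC_RB for every $R\ge3$ on a box, and for $R\ge 2m+2$ general random partitions on an $m$-manifold (Theorem 1).
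2. We show that two grids are critical and compute their limit in closed form (Theorem 2).
3. We prove exact consistency on manifolds with $2m+2$ nonzeros per point, a number independent of $N$, $\sigma$ and the ambient dimension (Theorem 3).
4. We show that standard RB is inconsistent for every fixed $R\ge2$, already on a rectangle (Theorem 4).

## 2 Spectral Clustering and Random Binning

### 2.1 Spectral Clustering

Let $M\subset\mathbb R^d$ be either a *manifold* (smooth, compact, connected, without boundary, of dimension $m\ge1$) or an axis-parallel *box* (then $m=d$). The points $x_1,\dots,x_N$ are independent with law $\mu=\rho\,dx$, where $\rho$ is continuous and positive on $M$. Throughout,
$$\sigma\to0,\qquad N\sigma^{m+5}/\log N\to\infty. \tag{1}$$

Given a similarity matrix $\widehat{\mathbf W}$ with degree matrix $\widehat{\mathbf D}$, normalized SC forms $\widehat{\mathbf L}=\mathbf I-\widehat{\mathbf D}^{-1/2}\widehat{\mathbf W}\widehat{\mathbf D}^{-1/2}$, with eigenvalues $\hat\lambda_1\le\hat\lambda_2\le\cdots$. It collects the first $K$ eigenvectors in $\mathbf U$, scales each row to unit length to obtain $\widehat{\mathbf U}$, and runs K-means on the rows.

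To describe limits, let $A(x)$ be a symmetric operator on the tangent space $T_xM$ and let $b(x)$ be a scalar, both bounded and uniformly positive. Put
$$\mathcal E(u)=\int_M\rho^2\,\nabla u\cdot A\nabla u\,dx,\qquad \mathcal M(u)=\int_M\rho^2\,b\,u^2\,dx.$$
We use the same letter for a quadratic form and its bilinear form. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\mathcal E$ relative to $\mathcal M$ on $H^1(M)$, with orthonormal eigenfunctions $u_k$. Write $U=(u_1,\dots,u_K)$. Since $u_1$ is constant, $|U|$ is bounded below.

**Definition 1.** SC *converges to $(A,b)$ at scale $\gamma_\sigma$* if, in probability, $\hat\lambda_k/\gamma_\sigma\to\lambda_k$ for every $k$, and
$$\min_{O\text{ orthogonal}}\ \frac1N\sum_{i=1}^N\Big|\widehat{\mathbf U}_{i,:}O-\frac{U(x_i)}{|U(x_i)|}\Big|^2\to0 \tag{2}$$
whenever $\lambda_K<\lambda_{K+1}$. It is *consistent* if, moreover, $A$ and $b$ are constant scalars.

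By (2), the two embeddings have asymptotically the same K-means cost per point, uniformly over partitions. In the consistent case the limit operator is a multiple of $-\rho^{-2}\operatorname{div}(\rho^2\nabla\,\cdot)$, which is the limit of exact SC [7, 8].

### 2.2 Random Binning Features

A *table* is a locally finite random partition of $\mathbb R^d$ into convex polytopes, called bins. Let $\xi=(\Pi_1,\dots,\Pi_R)$ be tables independent of the data, and let $\tau_y\xi$ be their translate by $-y$. At bandwidth $\sigma$, the entry $\widehat{\mathbf W}_{ij}$ is the fraction of the partitions $\sigma\Pi_r$ in which $x_i$ and $x_j$ share a bin.

**Definition 2.** The tables are *regular* if:

- they are independent, and each has a translation-invariant law;
- the diameter of the bin $B_r$ containing the origin has all moments, and the number of bins meeting the unit ball has finite mean;
- for almost every $x\in M$, the translations $\{\tau_y:y\in T_xM\}$ act ergodically on $\xi$.

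We use three examples.

**RB grids.** Grid $r$ has independent widths $\omega_{r1},\dots,\omega_{rd}$ with density $\omega e^{-\omega}$, and independent uniform shifts. This is the scheme of [1, 3] for the Laplace kernel. We condition on the widths unless stated otherwise. A character $(n_{ri})$ of the torus of shifts is invariant exactly when $(\sum_r n_{ri}/\omega_{ri})_{i\le d}$ is orthogonal to $T_xM$. Hence the grids are regular on a box for almost all widths. By Fubini's theorem, the same holds on a manifold if, at almost every point, no coordinate axis is normal to it.

**Cubic grids.** These are RB grids with $\omega_{r1}=\dots=\omega_{rd}$. On a box they are regular for the same reason.

**Hyperplane tables.** Each table is cut by the hyperplanes $\{y:g\cdot y=t\}$, where the offsets $t$ form a unit-rate Poisson process on $\mathbb R$ and the normals $g$ are independent uniform unit vectors. The diameter of $B_r$ has an exponential tail. The unit ball meets at most $2^n$ bins, with $n$ Poisson. The tessellation is mixing [13, §10.5], so independent copies are jointly ergodic along every nonzero subspace. Thus these tables are regular on every manifold.

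## 3 Spectral Clustering Using a Fixed Number of Tables

### 3.1 Graph construction

Algorithm 1 is the pipeline of [1] with hyperplane tables.

> **Algorithm 1: SC with $2m+2$ tables**
>
> **Input:** data in the unit ball, an upper bound $m$ on the intrinsic dimension, $K$, $\sigma$.
>
> 1. For $r=1,\dots,R=2m+2$, draw $\mathrm{Poisson}(2/\sigma)$ hyperplanes with uniform unit normals and uniform offsets in $[-1,1]$. Bin the points by their sign patterns.
> 2. Form $\mathbf Z$ with one column per nonempty bin and an entry $R^{-1/2}$ for each point in that bin.
> 3. Compute $\widehat{\mathbf D}=\operatorname{diag}(\mathbf Z\mathbf Z^T\mathbf 1)$ and $\widehat{\mathbf Z}=\widehat{\mathbf D}^{-1/2}\mathbf Z$.
> 4. Compute the top $K$ left singular vectors of $\widehat{\mathbf Z}$, normalize the rows, and run K-means.

**Computation analysis.** Binning takes expected time $O(NRd/\sigma)$, and (1) allows $\sigma$ to decrease arbitrarily slowly. Storing $\widehat{\mathbf Z}$ and multiplying it by a vector each cost $O(Nm)$.

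### 3.2 The effective coefficients

For an $m$-dimensional subspace $T$ and a random function $\Gamma$ on $T$, let
$$Q_T(\Gamma)=\frac12\sum_r\mathbb E\int_{B_r\cap T}\Gamma(y)^2\,dy.$$
For a bounded measurable function $\chi$ of the tables, let $\partial\chi(y)=\chi(\tau_y\xi)-\chi(\xi)$. With $T=T_xM$ and $a\in T$, define
$$a\cdot A(x)a=\inf_\chi Q_T(a\cdot y+\partial\chi),\qquad b(x)=\sum_r\mathbb E|B_r\cap T|. \tag{3}$$
The infimum is a squared distance to a subspace, so it is a quadratic form in $a$. The choice $\chi=0$ gives the coefficient predicted by the mean kernel. Other choices let an eigenvector adapt to the bins that were actually drawn.

## 4 Theoretical Analysis

Until Section 4.4, $\gamma_\sigma=\sigma^2$ and we are in one of two cases:

- **(M)** $M$ is a manifold, the tables are regular, and $R\ge2m+2$.
- **(B)** $M$ is a box, the tables are RB or cubic grids, and $R\ge3$.

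Constants $c,C$ do not depend on $N$ or $\sigma$. Let $\sigma^mV_r(x)$ be the $\mu$-mass of the bin of $\sigma\Pi_r$ containing $x$, and let $P_rf(x)$ be the $\mu$-average of $f$ on that bin. Put $V=\sum_rV_r$. The population versions of the Laplacian and degree forms are
$$\mathcal E_\sigma(f)=\int e_f^2\,d\mu,\quad e_f^2=\gamma_\sigma^{-1}\sum_rV_r(f-P_rf)^2,\qquad \mathcal M_\sigma(f)=\int Vf^2\,d\mu.$$
Writing $x\sim_rx'$ when two points share a bin of $\sigma\Pi_r$, we also have
$$\mathcal E_\sigma(f)=\frac1{2\sigma^{m}\gamma_\sigma}\sum_r\iint_{x\sim_rx'}(f(x)-f(x'))^2\,d\mu\,d\mu. \tag{4}$$
By regularity, every moment of $V(x)$ is uniformly bounded, and the expected number of bins meeting $M$ is $O(\sigma^{-m})$.

The proof has three parts. We show that functions of bounded energy are close to Sobolev functions, identify the limiting energy, and pass to the eigenvectors of the sample.

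### 4.1 Gluing the tables

Let $\sigma\delta_r(x)$ be the distance in $\mathbb R^d$ from $x$ to the boundary of its bin. Define
$$\eta_r=\min(\delta_r,V_r,1),\qquad \eta^2=\sum_r\eta_r^2,\qquad\theta_r=\eta_r^2/\eta^2,\qquad\tilde f=\sum_r\theta_rP_rf.$$
Thus $\tilde f$ gives little weight to a table near its walls and in its small bins. Let $w=C_1\eta^{-2}\sum_r\eta_rV_r^{-1/2}$, with $C_1$ a sufficiently large constant.

**Lemma 1.** *(i) Almost everywhere, $|\nabla\tilde f|+\sigma^{-1}|f-\tilde f|\le w\,e_f$ and $V^{-1/2}\le w$.*

*(ii) There are $p>2$ and events $\Omega_\sigma$ with probability tending to one such that $\mathbb E[1_{\Omega_\sigma}w(x)^p]\le C$ on compact subsets of the interior of $M$, for small $\sigma$. On $\Omega_\sigma$, $\tilde f$ is weakly differentiable there. In case (M), $p>m$ and $\min_M\eta\ge\sigma$ on $\Omega_\sigma$.*

*(iii) The coefficients (3) are bounded and uniformly positive.*

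*Proof.* (i) Each $\eta_r$ vanishes on the walls of table $r$ and is $\sigma^{-1}$-Lipschitz. Hence $\tilde f$ is locally Lipschitz on $\{\eta>0\}$, and $\sigma|\nabla\theta_r|+\theta_r\le C\eta_r/\eta^2$. Since $\sum_r\theta_r=1$,
$$\nabla\tilde f=\sum_r(P_rf-f)\nabla\theta_r,\qquad \tilde f-f=\sum_r(P_rf-f)\theta_r.$$
Now use $|P_rf-f|\le\sigma V_r^{-1/2}e_f$. Also $V^{-1/2}\le\sum_r\theta_rV_r^{-1/2}\le w$.

(ii) Center at $x$, rescale by $\sigma^{-1}$, and write $\mathbb B_t$ for the ball of radius $t$. In a convex subset of $\mathbb B_1$, the points within $t$ of the boundary have volume at most $Ct$. Summing over bins and using stationarity gives $\mathbb P(\delta_r<t)\le Ct$.

Next let $T=T_xM$ and $\Sigma_r=B_r\cap T\cap\mathbb B_1$. Consider the points of $T\cap\mathbb B_{1/2}$ whose bin meets that set in volume less than $t$. Their total volume is at most $t$ times the number of bins meeting $\mathbb B_1$. Stationarity therefore gives $\mathbb P(|\Sigma_r|<t)\le Ct$.

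In case (M), the rescaled manifold contains a graph of height at most $C_0\sigma$ over $T\cap\mathbb B_1$. By convexity, the bin contains $\frac12\Sigma_r+\mathbb B_{\delta_r/2}$. If $\delta_r>2C_0\sigma$, it contains the graph over $\frac12\Sigma_r$, so $V_r\ge c|\Sigma_r|$. Independence yields
$$\mathbb P(\eta(x)<t)\le C(t+\sigma)^R. \tag{5}$$
Let $\Omega_\sigma=\{\min_M\eta\ge\sigma\}$. A union bound over a $\sigma^2$-net gives $\mathbb P(\Omega_\sigma^c)\le C\sigma^{R-2m}$. Since $V_r\ge\eta_r$, we have $w\le C\eta^{-3/2}$. Take $p=\frac54(m+1)$. Then $\frac32p<R$, and (5) gives the moment bound.

In case (B), interior bins have $V_r\ge c$. There $w\le C/\eta$ and $\mathbb P(\eta<t)\le Ct^R$. Take $p=5/2$ and let $\Omega_\sigma$ be the whole space.

In both cases $1/\eta$ is locally integrable. As $\eta$ is Lipschitz, almost every coordinate line misses its zeros. So $\tilde f$ is absolutely continuous on those lines, with integrable gradient by (i).

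(iii) The upper bounds follow by taking $\chi=0$. The lower bound on $b$ follows from the tail of $|\Sigma_r|$.

For the lower bound on $A$, repeat the construction on $T$ itself, with Lebesgue measure and unit bandwidth. There is no curvature term in (5), so $\mathbb Ew^2\le C$. Let $F(y)=a\cdot y+\chi(\tau_y\xi)$. The field $\tilde F-a\cdot y$ is stationary and integrable, so $\mathbb E\nabla\tilde F=a$. Jensen's inequality gives $\mathbb Ee_F^2\le2Q_T(a\cdot y+\partial\chi)$. By (i) and Cauchy–Schwarz, $|a|^2\le CQ_T(a\cdot y+\partial\chi)$. ∎

The threshold of three grids is visible here: $\eta^{-2}$ has finite mean when $R>2$.

### 4.2 Convergence of the energy

For a random function $g$, its *unfolding* is $g^\#(x,\xi)=g(x,\tau_{-x/\sigma}\xi)$. Unfolding preserves norms on the product of $M$ and the probability space. It turns the bin of $x$ into $x+\sigma B_r$.

At interior points, $(M-x)/\sigma$ converges to $T_xM$, which almost surely meets $\partial B_r$ in a null set. Dominated convergence gives
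$$V^\#\to\rho(x)\sum_r|B_r\cap T_xM|\quad\text{in every }L^s,\ s<\infty. \tag{6}$$

**Lemma 2.** *For smooth $u$ and $\epsilon>0$, there are random $g_\sigma$ with $\|g_\sigma-u\|_\infty\le C\sigma$ and $\limsup\mathbb E\mathcal E_\sigma(g_\sigma)\le\mathcal E(u)+\epsilon$.*

*Proof.* The functional in (3) is continuous under bounded convergence in probability of $\chi$. By mollification along translations and separability, we may restrict $\chi$ to a countable family, independent of $T$, for which $y\mapsto\chi(\tau_y\xi)$ is Lipschitz uniformly in $\xi$.

At each $x$, choose a nearly optimal member for $a=\nabla u(x)$. Keep finitely many of these choices, and approximate the indicators of the corresponding subsets of $M$ in $L^2$ by smooth functions $\varphi_j$. This gives $\chi_x=\sum_j\varphi_j(x)\chi_j$ with
$$\int\rho^2\,Q_{T_xM}(\nabla u\cdot y+\partial\chi_x)\,dx\le\mathcal E(u)+\epsilon.$$
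Set $g_\sigma(x)=u(x)+\sigma\chi_x(\tau_{x/\sigma}\xi)$. These functions are uniformly Lipschitz. In (4), substitute $x'=x+\sigma y$ and unfold. The difference quotient tends to $\nabla u\cdot y+\partial\chi_x(y)$, and the inner integral is at most $C(\operatorname{diam}B_r)^{m+2}$. Dominated convergence finishes the proof. ∎

**Lemma 3.** *Let $f_\sigma$ be random functions vanishing off $\Omega_\sigma$, with $\mathbb E(\mathcal E_\sigma+\mathcal M_\sigma)(f_\sigma)\le C$. Along a subsequence, $\mathbb Ef_\sigma$ converges weakly in $L^1_{\rm loc}$ to some $u\in H^1(M)$, and*
$$\mathbb E\mathcal M_\sigma(f_\sigma,\phi)\to\mathcal M(u,\phi)\ \ \text{for all }\phi\in L^2,\qquad\liminf\mathbb E\mathcal E_\sigma(f_\sigma)\ge\mathcal E(u).$$

*Proof.* **Weak limits.** Work in an interior chart $x=\psi(s)$, and let $1/q=1/2+1/p$, so that $q>1$. By Lemma 1 and Hölder's inequality,
$$f_\sigma^\#,\qquad G_\sigma=(\nabla_s\tilde f_\sigma)^\#,\qquad h_\sigma=\sigma^{-1}(f_\sigma-\tilde f_\sigma)^\#$$
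are bounded in $L^q_{\rm loc}(ds\,d\mathbb P)$. Pass to weak limits $f_0,G,h$, diagonally over the charts.

After unfolding, translation by $\sigma y$ in the chart becomes
$$S^\sigma_yg(s,\xi)=g\big(s+\sigma y,\ \tau_{(\psi(s+\sigma y)-\psi(s))/\sigma}\xi\big).$$
These maps preserve measure and satisfy $S^\sigma_yS^\sigma_z=S^\sigma_{y+z}$. They converge strongly to $S_yg(s,\xi)=g(s,\tau_{D\psi(s)y}\xi)$, as one checks on products of smooth functions of $s$ with the $\chi_j$ of Lemma 2. The adjoint of $S_y^\sigma$ is $S_{-y}^\sigma$, so weak limits pass through them. Consequently
$$\Gamma_\sigma(y):=\frac{S_y^\sigma f_\sigma^\#-f_\sigma^\#}{\sigma}\ \rightharpoonup\ \Gamma(y)=\int_0^1S_{ty}G\cdot y\,dt+S_yh-h, \tag{7}$$
and
$$\Gamma(y+z)=\Gamma(z)+S_z\Gamma(y). \tag{8}$$
For almost every $s$, (8) holds for all rational $y,z$, and hence for all $y,z$ by continuity in $L^q(\mathbb P)$.

By (7), $S_yf_0=f_0$. Ergodicity makes $f_0$ a deterministic function $u$, necessarily the weak limit of $\mathbb Ef_\sigma$. Moreover $\mathbb EG=\nabla_su$. Now (6) gives the first assertion for bounded $\phi$ supported in a chart. The bound $|\mathbb E\mathcal M_\sigma(f_\sigma,\phi)|\le C\|\phi\|_2$ shows that $u\in L^2$ and extends the assertion to all $\phi$.

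Formula (4), unfolded, integrates $\Gamma_\sigma^2$ against bounded nonnegative weights that converge almost everywhere. Use $\Gamma_\sigma^2\ge2\Gamma_\sigma\Psi-\Psi^2$, where $\Psi$ is a bounded, compactly supported truncation of $\Gamma$. Identify the chart directions with $T_xM$ and sum over disjoint pieces of charts. This gives
$$\liminf\mathbb E\mathcal E_\sigma(f_\sigma)\ge\int\rho^2\,Q_{T_xM}(\Gamma)\,dx. \tag{9}$$

**Comparison with (3).** Fix a typical $x$. Put $T=T_xM$, $a=\nabla u(x)$ and $\Gamma_0(y)=\Gamma(y)-a\cdot y$, so that $Q_T(\Gamma_0)<\infty$. It remains to approximate $\Gamma_0$ in $Q_T$ by $\partial\chi$ with $\chi$ bounded.

By (8), $\Gamma_0(z)=S_y\Gamma_0(z)+\Gamma_0(y)-S_z\Gamma_0(y)$. Averaging over $|y|\le\ell$ and using (7) gives
$$\mathbb E|\Gamma_0(z)|\le C(1+\ell)+|z|\;\mathbb E\big|\operatorname{avg}_{|y|\le\ell}S_y(G-a)\big|.$$
The mean ergodic theorem therefore implies $\mathbb E|\Gamma_0(z)|=o(|z|)$.

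Let $\zeta_L=L^{-m}\zeta(\cdot/L)$, where $\zeta$ is a smooth, compactly supported probability density on $T$. Let $[\,\cdot\,]$ denote clipping to the interval $[-\epsilon L,\epsilon L]$. Define the bounded function $\chi=\int\zeta_L(z)[-\Gamma_0(z)]\,dz$. By (8),
$$S_y\chi=\int\zeta_L(z-y)[\Gamma_0(y)-\Gamma_0(z)]\,dz.$$
Since $\int|\zeta_L(z-y)-\zeta_L(z)|\,dz\le C|y|/L$, it follows that
$$\partial\chi(y)=\int\zeta_L(z)\big([\Gamma_0(y)-\Gamma_0(z)]-[-\Gamma_0(z)]\big)\,dz+O(\epsilon|y|).$$
The integral is at most $|\Gamma_0(y)|$ in absolute value. It tends to $\Gamma_0(y)$ in probability as $L\to\infty$, because $\mathbb E|\Gamma_0(z)|=o(|z|)$. Dominated convergence gives $\limsup_LQ_T(\partial\chi-\Gamma_0)\le C\epsilon^2$.

Thus $Q_T(\Gamma)\ge a\cdot Aa$. Together with (9) and Lemma 1(iii), this proves the energy bound and $u\in H^1$. ∎

### 4.3 Convergence of the eigenvectors

Let $\mathcal R_\sigma\phi$ minimize $J_\sigma(f)=\mathcal E_\sigma(f)+\mathcal M_\sigma(f-\phi)$. Define $J$ and $\mathcal R$ in the same way from $\mathcal E$ and $\mathcal M$. The operators $\mathcal R_\sigma$ and $\mathcal R$ are the resolvents. Write $\|f\|_\sigma^2=\mathcal M_\sigma(f)$.

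**Lemma 4.** *The following hold.*

*(a) $\mathcal M_\sigma(\phi)\to\mathcal M(\phi)$ in probability, for every $\phi\in L^2$.*

*(b) $\|\mathcal R_\sigma\phi-\mathcal R\phi\|_\sigma\to0$ in probability, for every $\phi\in L^2$.*

*(c) For every $\epsilon>0$ there is a finite-dimensional $Y\subset L^2$ with the following property. For small $\sigma$, with probability at least $1-\epsilon$, every $f$ with $(\mathcal E_\sigma+\mathcal M_\sigma)(f)\le1$ is within $\epsilon$ of $Y$ in $\|\cdot\|_\sigma$.*

*Proof.* (a) For bounded $\phi$, apply Lemma 3 with test function $\phi^2$ to
$$f_\sigma=1_{\Omega_\sigma}\operatorname{sign}(\mathcal M_\sigma(\phi)-\mathcal M(\phi)),$$
which is constant in $x$. This gives $\mathbb E1_{\Omega_\sigma}|\mathcal M_\sigma(\phi)-\mathcal M(\phi)|\to0$. Bounded second moments remove the indicator. The bound $\mathbb E\mathcal M_\sigma(\phi)\le C\|\phi\|_2^2$ extends convergence in mean to all $\phi$.

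(b) Let $f_\sigma=\mathcal R_\sigma\phi$, so that $J_\sigma(f_\sigma)\le\mathcal M_\sigma(\phi)$. Apply Lemma 3 to $1_{\Omega_\sigma}f_\sigma$, with limit $u$. By (a) and the inequality
$$\mathcal M_\sigma(f_\sigma-\phi)\ge2\mathcal M_\sigma(f_\sigma-\phi,u-\phi)-\mathcal M_\sigma(u-\phi),$$
we obtain $\liminf\mathbb EJ_\sigma(f_\sigma)\ge J(u)\ge J(\mathcal R\phi)$.

Apply Lemma 2 to a smooth approximation of $\mathcal R\phi$. For small $\sigma$ it gives $g_\sigma$ with $\mathbb EJ_\sigma(g_\sigma)\le J(\mathcal R\phi)+\epsilon$ and $\mathbb E\|g_\sigma-\mathcal R\phi\|_\sigma^2\le\epsilon$. Minimality of $f_\sigma$ gives $\|g_\sigma-f_\sigma\|_\sigma^2\le J_\sigma(g_\sigma)-J_\sigma(f_\sigma)$, and (b) follows.

(c) In case (M), on $\Omega_\sigma$,
$$|f-\tilde f|\le C\sigma\eta^{-1/2}e_f\le C\sigma^{1/2}e_f.$$
A bin with $V_r\ge\sigma^{-1/2}$ forces $\int V^kd\mu\ge\sigma^{m-k/2}$. Taking $k>2m$ shows that $\max V\le R\sigma^{-1/2}$ with probability tending to one. Hence $\|f-\tilde f\|_\sigma\to0$ uniformly in $f$.

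Lemma 1 also gives $\|\tilde f\|_{W^{1,q}}\le C\|w\|_p$. Because $p>m$, the space $W^{1,q}$ embeds compactly in $L^s$ for some $s>2$. Finally, $\|g\|_\sigma^2\le C\|V\|_{s/(s-2)}\|g\|_s^2$. These norms of $w$ and $V$ are bounded in probability, which proves (c).

On a box, each extreme slab of a grid retains a uniformly distributed fraction of its width. Thus $\min_{r,x}V_r(x)$ is bounded below in probability, and
$$\sum_r\|f-P_rf\|_2^2\le O_P(\gamma_\sigma)\,\mathcal E_\sigma(f).$$
For each coordinate $i$, take a one-dimensional Lipschitz partition of unity $(\vartheta_{ri})_r$ such that $\vartheta_{ri}$ vanishes at the walls of grid $r$ and
$$\|\vartheta_{ri}'\|_2^2=O_P(1/\gamma_\sigma). \tag{10}$$
For $R\ge3$, weights proportional to the distances to the walls satisfy (10), since the reciprocal of the sum of $R$ independent uniform variables has a finite second moment.

Let $\mathcal A_i$ average in coordinate $i$ over $n$ equal intervals. On each line parallel to that axis, apply $\|g-\mathcal A_ig\|_2\le Cn^{-1/2}\|g'\|_1$ to $g=\sum_r\vartheta_{ri}P_rf$. Here $g'=\sum_r\vartheta'_{ri}(P_rf-f)$, so
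$$\|f-\mathcal A_if\|_2\le C\sum_r\big(1+n^{-1/2}\|\vartheta'_{ri}\|_2\big)\|f-P_rf\|_2=O_P(\sigma+n^{-1/2}).$$
Sum over $i$, and take $Y$ to be the range of $\mathcal A_1\cdots\mathcal A_d$ for large $n$. ∎

**Lemma 5.** *Properties (a)–(c), together with (1), imply convergence to $(A,b)$ at scale $\gamma_\sigma$.*

*Proof.* **The population problem.** By (a), we may replace $Y$ by $\operatorname{span}(u_1,\dots,u_n)$ for large $n$, at the cost of a constant factor in $\epsilon$. Let $\mathcal P$ be the $\mathcal M_\sigma$-orthogonal projection onto this span.

The self-adjoint operator $\mathcal R_\sigma$ maps the unit ball into the set considered in (c). Hence $\|\mathcal R_\sigma-\mathcal R_\sigma\mathcal P\|\le C\epsilon$ with probability at least $1-2\epsilon$. By (a) and (b), the $u_k$ are asymptotically orthonormal and
$$\mathcal R_\sigma\mathcal P=\sum_{k\le n}(1+\lambda_k)^{-1}u_k\otimes u_k+o_P(1).$$
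Weyl's inequality shows that the eigenvalues $\lambda_k^\sigma$ of $\mathcal E_\sigma$ relative to $\mathcal M_\sigma$ tend to $\lambda_k$. If $\lambda_K<\lambda_{K+1}$, the Davis–Kahan theorem gives an orthonormal basis $F_\sigma$ of the span of the first $K$ eigenfunctions such that, in probability,
$$\int V|F_\sigma-U|^2\,d\mu\to0. \tag{11}$$

**The sample.** Let $z(x)$ be $\sigma^{-m/2}$ times the indicator vector of the $R$ bins containing $x$. Let $\mu_N$ be the empirical measure, and define $V^N$ as $V$ with $\mu_N$ in place of $\mu$. Allowing zero columns, $\widehat{\mathbf Z}$ has rows $z(x_i)^T/\sqrt{NV^N(x_i)}$. We compare
$$\widehat{\mathbf Z}^T\widehat{\mathbf Z}=\int\frac{zz^T}{V^N}\,d\mu_N\qquad\text{with}\qquad\mathbf G=\int\frac{zz^T}{V}\,d\mu.$$
Since $\mathcal M_\sigma(f)-\gamma_\sigma\mathcal E_\sigma(f)=|\int zf\,d\mu|^2$, the leading eigenvalues of $\mathbf G$ are $1-\gamma_\sigma\lambda^\sigma_k$. A unit eigenvector $v$ corresponds to the eigenfunction $z^Tv/V$, whose squared norm is that eigenvalue.

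Condition on the tables. With probability tending to one, at most $N$ bins meet $M$. Put $\varepsilon_N^2=\log N/(N\sigma^m\min V)$. With probability tending to one, $\min V\ge\sigma$ on a manifold and $\min V\ge\sqrt\sigma$ on a box. So (1) gives $\varepsilon_N=o(\gamma_\sigma)$. On a box this remains true for $\gamma_\sigma=\sigma^2/\log(1/\sigma)$.

Bernstein's inequality for the bin counts gives $V^N/V=1+O_P(\varepsilon_N)$ uniformly. The positive semidefinite matrices $zz^T/V$ have norm at most $R/(\sigma^m\min V)$, and their mean has norm one. The matrix Bernstein inequality [14] then gives
$$\|\widehat{\mathbf Z}^T\widehat{\mathbf Z}-\mathbf G\|=O_P(\varepsilon_N)=o_P(\gamma_\sigma).$$
This proves convergence of the eigenvalues.

Apply Davis–Kahan again and multiply by $\widehat{\mathbf Z}$, whose first $K$ singular values tend to one. Up to a rotation and a Frobenius error $o_P(1)$, the rows of $\mathbf U$ are $\sqrt{V(x_i)/N}\,F_\sigma(x_i)$. Conditionally on the tables, Markov's inequality transfers (11) to $\mu_N$. Therefore
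$$\frac1N\sum_iV(x_i)\Big|\sqrt{N/V(x_i)}\,\mathbf U_{i,:}O-U(x_i)\Big|^2\to0.$$
The integral $\int V_1^{-1}d\mu$ is at most $\sigma^m$ times the number of bins meeting $M$. So the expected fraction of points with $V(x_i)<t$ is $O(t)$. Row normalization removes the positive scalar factors, and $|U|$ is bounded below. This proves (2). ∎

Lemmas 4 and 5 give our first result.

**Theorem 1.** *In cases (M) and (B), SC converges at scale $\sigma^2$ to the coefficients $(A,b)$ of (3).*

### 4.4 Two grids

With one grid, the graph is a disjoint union of cliques. With two, nearly coincident walls create bottlenecks whose resistance has infinite mean. This changes the scale of the spectrum.

**Theorem 2.** *Let $M$ be a box, take two RB or cubic grids, and put $v_r=\prod_i\omega_{ri}$. In probability over the widths, shifts and data, SC converges at scale $\gamma_\sigma=\sigma^2/\log(1/\sigma)$ to*
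$$A=\frac{v_1v_2}{2(v_1+v_2)}\operatorname{diag}(\omega_{1i}\omega_{2i})_{i\le d},\qquad b=v_1+v_2.$$

*Proof.* **The resistance.** Fix a coordinate $i$, with widths $\alpha>\beta$. Each wall of the coarser grid splits a different bin of the finer grid, in proportions $t_j$ and $1-t_j$, where $t_j=t_0+j\alpha/\beta\bmod1$.

On each such bin, let the weight of the finer grid be the tent function equal to one at the coarse wall and zero at the two ends. Let this weight vanish elsewhere, and give the complementary weight to the coarser grid. This defines $\vartheta_{1i}$ and $\vartheta_{2i}$. Tent $j$ contributes $(\sigma\beta)^{-1}(t_j^{-1}+(1-t_j)^{-1})$ to $\int(\vartheta'_{ri})^2$.

Suppose first that $(t_0,\alpha/\beta\bmod 1)$ is uniform on the torus. Then the $t_j$ are uniform and pairwise independent. Truncating the terms of $\sum_{j=1}^nt_j^{-1}$ at $n\log n$ changes the sum with probability at most $1/\log n$. The truncated sum has mean $(1+o(1))n\log n$ and variance $O(n^2\log n)$. Thus
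$$\frac1{n\log n}\sum_{j=1}^nt_j^{-1}\to1\quad\text{in probability}.$$
The actual law of the pair is absolutely continuous, so the conclusion holds for it too. The same argument applies to $1-t_j$ and to negative $j$.

By monotonicity, the rescaled partial sums converge locally uniformly. Put $k_i=2/(\omega_{1i}\omega_{2i})$ and $c_i=\gamma_\sigma/k_i$. We obtain, locally uniformly and in probability,
$$\Phi_i(t):=c_i\int_0^t(\vartheta_{ri}')^2\to t. \tag{12}$$
Also $\int|\vartheta'_{ri}|=O(1/\sigma)$ on bounded intervals. Hence, for $i\ne j$,
$$\gamma_\sigma\int_M|\vartheta'_{ri}(x^{(i)})\,\vartheta'_{rj}(x^{(j)})|\,dx\to0. \tag{13}$$

It suffices to argue along subsequences on which (12) holds almost surely, and we may then condition on the widths. Property (a) holds because $V\to\rho b$ boundedly in the interior. Property (c) holds because (12) implies (10). The proof of (b) applies pathwise once we establish the two energy bounds. Put $\bar v=v_1v_2/(v_1+v_2)$, so that $A_{ii}=\bar v/k_i$.

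**Upper bound.** Define
$$g_{1i}=\Phi_i+c_i\vartheta_{2i}\vartheta_{1i}',\qquad g_{2i}=\Phi_i+c_i\vartheta_{1i}\vartheta_{2i}'.$$
The function $g_{ri}$ has zero derivative between walls and is continuous at the walls of the other grid. It is therefore constant on the bins of grid $r$. On each linear piece, $c_i|\vartheta_{ri}'|$ equals the increment of $\Phi_i$, which tends to zero uniformly by (12). So the map $g_r(x)=(g_{ri}(x^{(i)}))_i$ tends uniformly to the identity on $M$.

For smooth $u$, take $f=u\big((v_1g_1+v_2g_2)/(v_1+v_2)\big)$. Then $f\to u$ uniformly. Since $g_{1i}-g_{2i}=c_i\vartheta_{1i}'$,
$$f-u(g_r)=-\frac{\bar v}{v_r}\sum_i(\partial_iu+o(1))\,c_i\vartheta_{ri}'.$$
Replacing $P_rf$ by $u(g_r)$ can only increase the energy, and $V_r\le(\rho+o(1))v_r$. Now (12), (13) and $\sum_r\bar v^2/v_r=\bar v$ give $\limsup\mathcal E_\sigma(f)\le\mathcal E(u)$.

**Lower bound.** Let $(\mathcal E_\sigma+\mathcal M_\sigma)(f_\sigma)$ be bounded, and pass to a weak limit $u$ in $L^2_{\rm loc}$. For a smooth vector field $\varphi$ supported in the interior, put $j_r=\sum_i\varphi_i\vartheta'_{ri}$. Then $j_1+j_2=0$. Integrating by parts in each bin gives
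$$\sum_r\int(f_\sigma-P_rf_\sigma)j_r\,dx=\sum_i\int\Big(\sum_r\vartheta_{ri}P_rf_\sigma\Big)\partial_i\varphi_i\,dx\to\int u\operatorname{div}\varphi\,dx.$$
By Cauchy–Schwarz, the square of the left side is at most $\mathcal E_\sigma(f_\sigma)$ times
$$\gamma_\sigma\sum_r\int\frac{j_r^2}{\rho V_r}\,dx.$$
By (12) and (13), this factor tends to $\int\rho^{-2}\varphi\cdot A^{-1}\varphi\,dx$. Duality gives $u\in H^1$ and $\mathcal E(u)\le\liminf\mathcal E_\sigma(f_\sigma)$.

Thus (a)–(c) hold, and Lemma 5 completes the proof. ∎

## 5 Effects of the Binning Scheme on the Clusters

### 5.1 Symmetric tables are consistent

Multiplying $A$ or $b$ by a constant does not change the normalized embedding. Consistency therefore follows from symmetry, without evaluating (3).

**Theorem 3.** *Under (1), SC is consistent with any fixed $R\ge2m+2$ hyperplane tables on any $m$-dimensional manifold. It is also consistent with any fixed $R\ge2$ cubic grids on a box.*

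*Proof.* Formula (3) is equivariant under every orthogonal map that preserves the law of the tables. For hyperplane tables, all orthogonal maps do so. They act transitively on pairs consisting of an $m$-plane and a unit vector in it. Hence $A$ and $b$ are constant scalars, and Theorem 1 applies.

Given the widths, the law of cubic grids is invariant under coordinate reflections and permutations. This again makes $A$ scalar when $R\ge3$. For $R=2$, use the formula in Theorem 2. ∎

No random partition has the Gaussian kernel as its collision probability [4]. Theorem 3 shows that this is no obstacle in the limit, where binning recovers the embedding common to radial kernels.

### 5.2 Standard RB grids are not

**Theorem 4.** *Take $R\ge2$ RB grids on a box with $d\ge2$. Then $A$ is diagonal. As a function of the random widths, $\frac12\log(A_{11}/A_{22})$ has a symmetric, everywhere positive density bounded by $\sqrt{R/\pi}$.*

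*In particular, take uniform data on $[0,e^t]\times[0,1]$ with $t>0$. The second eigenfunction of the exact limit is $\cos(\pi e^{-t}x^{(1)})$. That of the SC_RB limit is $\cos(\pi x^{(2)})$ with a probability that is positive and at least $\frac12-t\sqrt{R/\pi}$.*

*Proof.* Reflection symmetry makes $A$ diagonal. Multiply all widths in coordinate $i$ by $s_i$. A change of variables in (3), or the formula in Theorem 2, shows that $A_{ii}/b$ is multiplied by $s_i^2$.

The sums $Y_i=\sum_r\omega_{ri}$ are independent $\mathrm{Gamma}(2R)$ variables, and they are independent of the proportions $\omega_{ri}/Y_i$. Therefore
$$\tfrac12\log(A_{11}/A_{22})=\log Y_1-\log Y_2+(\text{a function of the proportions}).$$
The density of $\log Y_1$ is positive. Its maximum is $(2R/e)^{2R}/(2R-1)!$, which is at most $\sqrt{R/\pi}$ by Stirling's bound. Convolution preserves both properties. Exchanging the two coordinates gives symmetry.

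On the rectangle, the two candidates for $\lambda_2$ are $\pi^2e^{-2t}A_{11}/b$ and $\pi^2A_{22}/b$. The second is smaller exactly when $\frac12\log(A_{11}/A_{22})>t$. ∎

Standard RB thus needs $\Omega(t^{-2})$ grids to find the right axis with probability $3/4$, even with unlimited data. Two cubic grids find it for every $t>0$.

## 6 Conclusion

With a fixed number of random partitions, spectral clustering converges to a homogenized problem. Whether it is the intended problem depends on the symmetry of the partitions. Standard RB grids leave a random anisotropy, while two cubic grids on a box, or $2m+2$ hyperplane tables on a manifold, leave no error in the limiting embedding.

Our results are asymptotic and give no convergence rate. We do not claim that the number $2m+2$ or the exponent in (1) is optimal.
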